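# On lower bounds for stopping rules that use only the iterates of a semiiterative method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study stopping rules for semiiterative methods which, like the balancing principle, see only the iterates. For operators of the class $\mathcal H^r$, Hölder source conditions and deterministic noise, we prove a lower bound that links the error, the number of iterations and the precision of the iterates. For a class of methods containing all $\nu$-methods, the bound is attained up to constants if the undiscretized iterates are accurate to a sufficiently high power of the noise level. For these methods and exact iterates, order optimality up to the qualification $\mu_0$ is compatible with the a priori order of the iteration count if and only if $\mu_0\le r$. If the iterates are accurate only to a fixed power of the noise level, it never is. We also show that the adaptive balancing algorithm of Erb and Semenova, started on its lowest admissible level, is not order optimal, even for one of their test equations.

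## 1 Introduction

The amount of discrete information needed to regularize a linear ill-posed equation has been reduced in several steps. R. Plato and G. Vainikko [13] determined rectangles of matrix entries that preserve the optimal accuracy, and S. V. Pereverzev [11] replaced them by a hyperbolic cross. In [8] and [15] the cross grows during the computation, so that the costs adapt to the unknown smoothness $\mu$ of the solution. W. Erb and E. V. Semenova [4] carried this strategy over to semiiterative methods of qualification $\mu_0\ge2$. With the discrepancy principle they obtain the error $O(\delta^{\mu/(\mu+1)})$ after $O(\delta^{-1/(\mu+1)})$ iterations for $0<\mu\le\mu_0-1$. For the full range $0<\mu\le\mu_0$ they propose a second algorithm. It uses the balancing principle [12] and looks only a fixed number of steps beyond the iterates admitted on the current discretization level.

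However, an adaptive discretization pays only if the iteration ends early for smooth solutions, whereas the classical balancing principle runs up to an index dictated by the lowest admissible smoothness. Shortened versions are known to work under additional assumptions on the solution, see [1] for Tikhonov regularization. For the truncated singular value decomposition with white noise, G. Blanchard, M. Hoffmann and M. Reiß [2] proved that rules which see only the previous estimators cannot adapt; see also [16]. This is the closest earlier result known to us. Its proof uses that those estimators carry no information on the remaining singular components. For a semiiterative method already the first iterate depends on all components, and we will see that the answer can be different. Rules that use the residual form a separate class: for the $\nu$-methods, such a rule covering the full range is given in [7].

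In this article we determine what can be achieved from the iterates alone. Theorems 1 and 3 give matching bounds for the trade-off between error, iteration count and precision. As a special case, consider a $\nu$-method, operators in $\mathcal H^r$, and rules that are order optimal for all $\mu\in[\mu_*,\mu_0]$. The smallest possible order of the number of iterations for smoothness $\mu$ is as follows.

| The iterates are known | Number of iterations |
|---|---|
| up to a fixed, sufficiently high power of $\delta$ | $\delta^{-\frac1{\mu_*+1}}$ |
| exactly | $\max\big\{\delta^{-\frac1{\mu+1}},\ \delta^{-\frac1{(r+1)(\mu_*+1)}}\big\}$ |

Thus the long horizon of the classical balancing principle is unavoidable in the first case. In the second case it can be shortened, and there is a threshold at $\mu_0=r$. These lower bounds allow an arbitrary adaptive choice of rectangles and hyperbolic crosses. The upper bounds use undiscretized iterates and count iterations only.

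The obstruction is not confined to special equations. For undiscretized iterates, Theorem 2 finds it, with suitable noise, for every operator with sufficiently dense singular values and every solution of smoothness $\mu>\mu_*$ whose source norm is at most half the known bound. Finally, Theorem 4 shows that the order optimality stated in [4, Theorem 3] does not hold. All references to [4] concern the arXiv text.

Sections 2 and 3 contain polynomial estimates and the definition of the stopping rules. The main results are proved in Section 4. The last section gives the two counterexamples for the algorithm of [4].

### 1.1 Preliminaries

Let $X$ be a real Hilbert space with orthonormal basis $\{e_j\}_{j\ge1}$, and let $P_m$ be the orthoprojector onto the span of $e_1,\dots,e_m$. For $r>0$ the class $\mathcal H^r$ consists of the compact operators $A$ with
$$\|A\|\le1,\qquad \|(I-P_m)A\|\le m^{-r},\qquad \|A(I-P_m)\|\le m^{-r}\qquad(m\in\mathbb N).$$
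We write $|A|=(A^*A)^{1/2}$ and $M_{\mu,\rho}(A)=\{|A|^\mu v:\|v\|\le\rho\}$. The radius $\rho$ and the noise level $0<\delta<\rho$ are known, and we set
$$\varepsilon=\delta/\rho,\qquad k_\mu=\varepsilon^{-1/(\mu+1)}.$$

A *problem* is a triple $(A,x^\dagger,f_\delta)$ with $A\in\mathcal H^r$ and $\|Ax^\dagger-f_\delta\|\le\delta$. The problems with $x^\dagger\in M_{\mu,\rho}(A)$ form the class $\mathcal P_\mu$. Those with $x^\dagger=0$ form the class $\mathcal Z$, which is contained in every $\mathcal P_\mu$. The letters $c,C$ denote positive constants that do not depend on $\delta$ and may change from line to line. Asymptotic statements refer to $\delta\to0$ with $\rho$ fixed.

## 2 Polynomial estimates for semiiterative methods

A semiiterative method is given by residual polynomials $r_k$ of exact degree $k\ge 0$ with $r_k(0)=1$, orthogonal with respect to a probability measure $w$ on $[0,1]$. Its iterates are
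$$x_k^\delta=g_k(A^*A)A^*f_\delta,\qquad g_k(\lambda)=\frac{1-r_k(\lambda)}{\lambda}.$$
We consider the following conditions for $\lambda\in[0,1]$ and $k\in\mathbb N$:

- (i) $|r_k(\lambda)|\le\kappa_0$, where $\kappa_0\ge1$;
- (ii) $\lambda^{\mu/2}|r_k(\lambda)|\le\kappa\,(k+1)^{-\mu}$ for $0<\mu\le\mu_0$;
- (iii) $w([0,\lambda])\ge c\lambda^a$ for some $a>0$.

Conditions (i) and (ii) are those of [4]. The constant in (ii) can be taken independent of $\mu$ by interpolation between $0$ and $\mu_0$. We always assume (i), and the lower bounds in Section 4 need nothing else.

**Example.** For the $\nu$-method, $r_k$ is a multiple of the Jacobi polynomial $P_k^{(2\nu-1/2,-1/2)}(1-2\lambda)$. It satisfies (i) and (ii) with $\kappa_0=1$ and $\mu_0=2\nu$, see [3, Section 6.3]. The density of $w$ is a multiple of $\lambda^{2\nu-1/2}(1-\lambda)^{-1/2}$, so (iii) holds with $a=2\nu+\frac12$.

We use the inequality of the Markov brothers [14] in the following form. If $P$ has degree at most $k$, then
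$$\max_{[0,1]}\frac{|P^{(l)}|}{l!}\le\frac{(2k)^{2l}}{(2l)!}\max_{[0,1]}|P|,\qquad l\ge1.\tag{2.1}$$
The case $l=1$ gives the standard estimates (cf. [4, Lemma 1])
$$|1-r_k(\lambda)|\le2\kappa_0k^2\lambda,\qquad\sqrt\lambda\,|g_k(\lambda)|\le2\kappa_0k.\tag{2.2}$$
If (ii) holds, then for problems in $\mathcal P_\mu$ with $\mu\le\mu_0$ we get
$$\|x^\dagger-x_k^\delta\|\le\kappa\rho k^{-\mu}+2\kappa_0k\delta\le(\kappa+2\kappa_0)k\delta\qquad(k\ge k_\mu).\tag{2.3}$$
On $\mathcal Z$ the final bound holds for all $k$.

The first lemma shows that two small operators with $d$ common Krylov vectors produce almost the same iterates for many more than $d$ steps.

**Lemma 1.** *Let $B,B'$ be self-adjoint with $0\le B,B'\le s^2I$, and let $B^jb=B'^jb$ for $0\le j<d$. Then $g_k(B)b=g_k(B')b$ for $k\le d$. Moreover, if $eks/d\le\frac12$, then*
$$\|g_k(B)b-g_k(B')b\|\le\kappa_0s^{-2}\Big(\frac{eks}d\Big)^{2d}\|b\|.$$

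**Proof.** Write $g_k(\lambda)=\sum_{l=1}^k\beta_l\lambda^{l-1}$. The terms with $l\le d$ cancel in the difference, which proves the first statement. Applying (2.1) to $r_k$ and using $(2l)!\ge(2l/e)^{2l}$, we get $|\beta_l|\le\kappa_0(ek/l)^{2l}$. With $z=eks/d\le\frac12$, the norm of the difference is therefore at most
$$2\kappa_0s^{-2}\|b\|\sum_{l>d}z^{2l}\le\kappa_0s^{-2}z^{2d}\|b\|.\qquad\square$$

**Lemma 2.** *Assume (iii). Every polynomial $P$ of degree less than $n$ can be written as $P=\sum_{k=1}^n\beta_kg_k$ with*
$$\sum_{k=1}^n|\beta_k|\le Cn^{a+1}\max_{[0,1]}|P|.$$

**Proof.** The representation exists because $\deg g_k=k-1$. From $\lambda P=\sum_k\beta_k(1-r_k)$ and orthogonality we obtain $\beta_k\|r_k\|_{L^2(w)}^2=-\int\lambda Pr_k\,dw$. Hence $|\beta_k|\le\max|P|/\|r_k\|_{L^2(w)}$. By (2.2) we have $r_k\ge\frac12$ on $[0,(4\kappa_0k^2)^{-1}]$, so (iii) yields $\|r_k\|_{L^2(w)}\ge ck^{-a}$. $\square$

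## 3 Discretizations and stopping rules based on the iterates

A *domain* is either $\mathbb N^2$ or a finite nonempty set $\Omega\subset\mathbb N^2$ that contains with $(i,j)$ all pairs $(i',j')$ with $i'\le i$, $j'\le j$. The operator $A_\Omega$ is obtained by deleting the matrix entries of $A$ outside $\Omega$, and
$$x_{\Omega,k}^\delta=g_k(A_\Omega^*A_\Omega)A_\Omega^*f_\delta.$$
Examples are the rectangles and the hyperbolic crosses
$$\Gamma_n=\{1\}\times[1,2^{2n}]\ \cup\ \bigcup_{l=1}^{2n}(2^{l-1},2^l]\times[1,2^{2n-l}],\qquad\#\Gamma_n=(n+1)4^n.$$
In [4] the level $n$ is coupled to the iteration index through a control parameter $\gamma>0$ and the numbers
$$K_n=\lceil t_n\rceil-1,\qquad t_n=\frac{\gamma\,\varepsilon\,4^{rn}}{2(1+2^{r+3})\,n}.\tag{3.1}$$

Let $0\le L\le\infty$. A *rule of precision $L$* is a deterministic procedure that knows $\delta,\rho,r,L$ and the semiiterative method. It successively requests pairs $(\Omega,k)$, each chosen in view of the previous answers. The answer to a request is an element $y\in X$ with
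$$\|y-x_{\Omega,k}^\delta\|\le e^{-L}\delta.$$
After finitely many requests the rule returns one of the answers. It has no other access to $A$ and $f_\delta$, but its own computations are unrestricted. The largest requested $k$ is called the *depth*. The error and the depth on a class of problems are the suprema over the class and over all admissible answers. A family of rules, one for each $\delta$, is *order optimal* on $\mathcal P_\mu$ if its error there is at most $C\rho\varepsilon^{\mu/(\mu+1)}$.

Exact iterates correspond to $L=\infty$. Iterates that are accurate to a fixed power of $\delta$ correspond to $L=O(\ln\frac1\varepsilon)$. The definition covers the balancing principle with any thresholds and any look-ahead, and the quasi-optimality criterion. It also covers tests on $A^*(f_\delta-Ax_k^\delta)$, which is a linear combination of three consecutive iterates. It does not cover the discrepancy principle.

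Our bounds are expressed in terms of
$$W(N,L)=\max\Big\{V\in[N,N^{r+1}]:\ V^{\frac1{r+1}}\ln\frac VN\le L\Big\},\qquad N\in\mathbb N,\tag{3.2}$$
and
$$E_\mu(W)=\rho\max\Big\{\varepsilon^{\frac\mu{\mu+1}},\ \Big(\frac\varepsilon W\Big)^{\frac\mu{\mu+2}}\Big\}.\tag{3.3}$$
The two terms in (3.3) are equal for $W=k_\mu$. The next lemma explains the meaning of (3.2): with $O(N)$ iterates of precision $L$ one can resolve singular values down to $1/W(N,L)$. The idea of removing the large eigenvalues by linear factors comes from the analysis of conjugate gradients [10]. That this acceleration is sensitive to small perturbations is also well known [6].

**Lemma 3.** *There are an integer $c_1$ and a constant $C$, depending only on $r$ and $\mu_0$, with the following property. For $A,A'\in\mathcal H^r$ and $1\le V\le W(N,L)$ there is a polynomial $q(\lambda)=1-\lambda h(\lambda)$ of degree less than $c_1N$ such that $\max_{[0,1]}|q|\le e^{L/2}$ and, on the spectra of $A^*A$ and $A'^*A'$,*
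$$\sqrt\lambda\,|h(\lambda)|\le CV,\qquad\lambda^{\alpha/2}|q(\lambda)|\le CV^{-\alpha}\quad(0\le\alpha\le\mu_0+2).\tag{3.4}$$

**Proof.** Put $p=\lceil\mu_0/2\rceil+1$, $M=4(p+2)$ and $c_1=\lceil pM^{r+1}\rceil$. For (3.4) it suffices to show that, on the two spectra,
$$0\le q\le\min\{1,C(V^2\lambda)^{-p}\},\qquad1-q\le CV^2\lambda.\tag{3.5}$$
With the Chebyshev polynomial $T_n$ we define
$$\phi_n(\lambda)=\frac{1-T_n(1-2\lambda)}{2n^2\lambda},\qquad\text{so that}\qquad\phi_n(\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2.$$
This polynomial has degree $n-1$ and satisfies $\phi_n(0)=1$. On $[0,1]$ we have $0\le\phi_n\le\min\{1,(n^2\lambda)^{-1}\}$ and, by (2.1), $1-\phi_n\le2n^2\lambda$. For $\lambda\ge1$ we have $|\phi_n(\lambda)|\le(4\lambda)^n$.

If $V\le M^{r+1}N$, then $q=\phi_{\lceil V\rceil}^p$ has all the required properties. Otherwise set
$$m=\lfloor V^{1/(r+1)}/M\rfloor,\qquad l=\lceil N/m\rceil.$$
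Then $1\le m\le N$, $ml\le2N$ and $(2M)^{-r-1}V\le m^{r+1}\le V/2$. An operator in $\mathcal H^r$ is within $m^{-r}$ of an operator of rank at most $m$. Hence the set $Z$ of eigenvalues of $A^*A$ or $A'^*A'$ that exceed $m^{-2r}$ has at most $2m$ elements. Define
$$q(\lambda)=\phi_m(m^{2r}\lambda)^p\ \phi_l(\lambda)^{(p+2)m}\prod_{z\in Z}\Big(1-\frac\lambda z\Big).$$
Its degree is less than $(p+2)ml\le c_1N$.

On $[0,m^{-2r}]$ all factors lie in $[0,1]$. There we obtain $q\le(m^{2r+2}\lambda)^{-p}$ and
$$1-q\le\big(2pm^{2r+2}+2(p+2)ml^2+2m^{2r+1}\big)\lambda\le CV^2\lambda.$$
On $Z$ we have $q=0$ and $V^2\lambda\ge1$. This proves (3.5). Finally, for $m^{-2r}\le\lambda\le1$,
$$|q(\lambda)|\le\Big(\frac{4m^{2r}\lambda}{l^2\lambda}\Big)^{(p+2)m}\le\Big(\frac{2m^{r+1}}N\Big)^{Mm/2}\le\Big(\frac VN\Big)^{\frac12V^{1/(r+1)}}\le e^{L/2}.\qquad\square$$

We also need two classical lower bounds. For $0<\sigma\le1$ let $D_\sigma\in\mathcal H^r$ be given by $D_\sigma e_j=\sigma j^{-r}e_j$.

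**Lemma 4.** *The error of any rule on $\mathcal P_\mu$ is at least $\rho\varepsilon^{\mu/(\mu+1)}$. If its depth on $\mathcal P_\mu$ is at most $T$, the error is also at least $\frac\rho2(2\sqrt{\kappa_0}\,T)^{-\mu}$.*

**Proof.** For $\sigma=1/k_\mu$ the two problems $(D_\sigma,\pm\rho\sigma^\mu e_1,0)$ belong to $\mathcal P_\mu$ and have the same iterates. This gives the first bound. For the second take $A=D_\sigma$ with $\sigma=(2\sqrt{\kappa_0}\,T)^{-1}$, $x^\dagger=\rho\sigma^\mu e_1$ and exact data. By (2.2), all iterates with $k\le T$ have norm at most $\frac12\|x^\dagger\|$. $\square$

## 4 Accuracy and costs of stopping rules without the residual

This section contains the main results. We first prove two lower bounds and then construct a rule that attains the first of them.

### 4.1 Lower bounds

**Theorem 1.** *Let $\mu>0$, $N\in\mathbb N$ and $0\le L\le\infty$. If a rule of precision $L$ has depth at most $N$ on $\mathcal Z$, then its error on $\mathcal P_\mu$ is at least*
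$$\frac{E_\mu(W(N,L))}{16\,(7\kappa_0)^{r+1}}.$$

The proof uses a bidiagonal matrix of the kind familiar from lower bounds for Krylov methods, cf. [9]. We place a solution behind its last entry in such a way that the iterates look like those of pure noise.

**Proof.** Write $W=W(N,L)$ and set
$$m=W^{1/(r+1)},\qquad d=\lceil6\kappa_0m\rceil,\qquad s=d^{-r},\qquad V=2d^{r+1}.$$
Then $4V\le8(7\kappa_0)^{r+1}W$. In view of Lemma 4 it suffices to show that the error is at least $\frac\rho2(\varepsilon/(4V))^{\mu/(\mu+2)}$. For $4V\ge k_\mu$ this follows from Lemma 4 as well. So let $4V<k_\mu$. Then
$$t:=(2^\mu\varepsilon V^{\mu+1})^{1/(\mu+2)}<1.$$

*Two problems.* Let $Y$ be the span of $e_1,\dots,e_d$. For $0<\theta\le1$ define $A_\theta e_j=j^{-r}e_j$ for $j>d$, and define $A_\theta:Y\to Y$ in coordinates by
$$(A_\theta x)_i=\tfrac s2(x_i-x_{i+1})\quad(i<d),\qquad(A_\theta x)_d=\tfrac s2\,\theta x_d.$$
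Since $\|A_\theta\|\le d^{-r}$ and $A_\theta$ is diagonal on $Y^\perp$, we have $A_\theta\in\mathcal H^r$. Put
$$f^\theta=\frac\delta{\sqrt d}\big(e_1+\dots+e_{d-1}+\theta^{-1}e_d\big).$$
The vector $b=A_\theta^*f^\theta=\frac{s\delta}{2\sqrt d}e_1$ does not depend on $\theta$. As $\|f^1\|=\delta$, the first problem $(A_1,0,f^1)$ belongs to $\mathcal Z$.

The second problem is $(A_\theta,x^\dagger,f^\theta)$ with
$$\theta=\frac t{\sqrt d},\qquad x^\dagger=\frac{\delta V}{t^2}\cdot\frac{e_1+\dots+e_d}{\sqrt d}.$$
We have $A_\theta x^\dagger=\delta d^{-1/2}\theta^{-1}e_d$, and so $\|A_\theta x^\dagger-f^\theta\|\le\delta$. On $Y$ the inverse is given by $(A_\theta^{-1}y)_i=\frac2s(y_i+\dots+y_{d-1}+\theta^{-1}y_d)$. Its Frobenius norm is at most $\frac2s(d^2/2+d/\theta^2)^{1/2}\le2V/t$. By the choice of $t$,
$$\big\||A_\theta|^{-\mu}x^\dagger\big\|\le\Big(\frac{2V}t\Big)^\mu\frac{\delta V}{t^2}=\rho,\qquad\|x^\dagger\|=\rho\Big(\frac t{2V}\Big)^\mu=\rho\Big(\frac\varepsilon{4V}\Big)^{\frac\mu{\mu+2}}.\tag{4.1}$$
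Hence the second problem belongs to $\mathcal P_\mu$.

*Their iterates.* We claim that for every domain $\Omega$ and every $k\le N$ the iterates of the two problems differ by at most $e^{-L}\delta$.

If $(d,d)\notin\Omega$, then $(A_\theta)_\Omega$ does not depend on $\theta$ and its $d$-th row vanishes. The last coordinate of $f^\theta$ is therefore never used, and the iterates coincide.

If $(d,d)\in\Omega$, then $[1,d]^2\subset\Omega$. The iterates are $g_k(B_1)b$ and $g_k(B_\theta)b$, where $B_\theta=A_\theta^*A_\theta|_Y$. These matrices are tridiagonal and differ only in the entry $(d,d)$, and $b$ is a multiple of $e_1$. Thus $B_\theta^jb=B_1^jb$ for $j<d$. If $W=N^{r+1}$, then $k\le N=m\le d$, and the iterates coincide by Lemma 1. Otherwise (3.2) gives $(N/W)^m=e^{-L}$. Moreover,
$$\frac{eks}d\le\frac e{(6\kappa_0)^{r+1}}\cdot\frac NW\le\frac12.$$
Lemma 1 then bounds the difference by
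$$\kappa_0d^r\Big(\frac e{(6\kappa_0)^{r+1}}\Big)^{2d}\Big(\frac NW\Big)^m\delta\le e^{-L}\delta,$$
where we used $e<6$ and $\kappa_0d^r\le(6^r\kappa_0)^{2d}$. The claim is proved.

Now answer every request with the exact iterate of the first problem. The rule then requests only indices $k\le N$, so all answers are admissible for the second problem too. Both problems lie in $\mathcal P_\mu$, and the common output has distance at least $\frac12\|x^\dagger\|$ from one of the solutions $0$ and $x^\dagger$. By (4.1) this is the required bound. $\square$

In Theorem 1 the operator depends on $N$ and $L$, and the expensive problem has the solution zero. The next result concerns a fixed equation. Its assumption holds, for instance, if $\sigma_j$ is a multiple of a negative power of $j$.

**Theorem 2.** *Let $A\in\mathcal H^r$ have infinitely many positive singular values $\sigma_1\ge\sigma_2\ge\dots$, with $\sigma_j-\sigma_{j+1}\le C\sigma_{j+1}^{1+\alpha}$ for some $\alpha>0$. Let $0<\mu_*<\mu$, $x^\dagger\in M_{\mu,\rho/2}(A)$, $C_*\ge1$ and $L=O(\ln\frac1\varepsilon)$. Then there is $c_*>0$, depending only on $C_*$ and $\mu_*$, such that for every sufficiently small $\delta$ there are data $f_\delta$ with $\|Ax^\dagger-f_\delta\|\le\delta$ and the following property.*

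*Suppose that a rule of precision $L$ requests only undiscretized iterates and has error at most $C_*\rho\varepsilon^{\mu_*/(\mu_*+1)}$ on $\mathcal P_{\mu_*}$. When it receives the exact iterates for $A$ and $f_\delta$, its depth exceeds $c_*k_{\mu_*}$.*

We use a rank-one modification that preserves moments, an idea taken from the construction of Gauss–Radau formulas [5].

**Proof.** Set
$$\Lambda=(160\,C_*)^{\frac{\mu_*+1}{\mu_*}},\qquad V=\tfrac13\Lambda^{-\frac{\mu_*+2}{\mu_*+1}}k_{\mu_*},\qquad d=\lceil L+\ln(\kappa_0V)\rceil,\qquad s=\frac dV.$$
Since $d=O(\ln\frac1\varepsilon)$, for small $\delta$ every point of $(0,s]$ is within $Cs^{1+\alpha}\le(8dV)^{-1}$ of a singular value. Hence $A$ has singular values $\tau_i/V$ with
$$|\tau_i-(i-\tfrac12)|\le\frac1{8d},\qquad i=1,\dots,d.$$

*Interpolation weights.* Let
$$\ell_i=\prod_{j\le d,\ j\ne i}\frac{\tau_j^2}{\tau_j^2-\tau_i^2},\qquad S=\sum_{i=1}^d\frac{|\ell_i|}{\tau_i}.$$
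Lagrange interpolation at the nodes $\tau_i^2$, evaluated at zero, gives
$$\sum_i\ell_i=1,\qquad\sum_i\ell_i\tau_i^{2j}=0\quad(1\le j<d).\tag{4.2}$$
We show that $1\le S\le13$. The lower bound follows from $\ell_1\ge1\ge\tau_1$. For the upper bound suppose first that $\tau_i=i-\frac12$. Extending the product for $|\ell_i|$ to all $j\ne i$ increases it. Differentiating $\cos\pi z=\prod_{j\ge1}(1-z^2/(j-\frac12)^2)$ at $\tau_i$ shows that the extended product equals $2/(\pi\tau_i)$. Thus $S\le\frac2\pi\sum_{i\ge1}(i-\frac12)^{-2}=\pi$. In general, $|\ell_i|/\tau_i$ is a quotient built from fewer than $4d$ factors of the form $\tau_j$ or $|\tau_j\pm\tau_i|$. Each differs from its unperturbed value by a relative amount of at most $1/(4d)$. Therefore $S\le(1-\frac1{4d})^{-4d}\pi\le13$.

*The data.* Let $B=A^*A$, and let $v_i,u_i$ be unit singular vectors with $Av_i=(\tau_i/V)u_i$. Let $\Pi$ be the orthoprojector onto the span $Y$ of $v_1,\dots,v_d$. Define
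$$x^0=(I-\Pi)x^\dagger,\qquad\xi=\frac\delta{2\sqrt S}\sum_i\Big(\frac{|\ell_i|}{\tau_i}\Big)^{1/2}u_i,\qquad f_\delta=Ax^0+\xi.$$
Then $\|\xi\|=\delta/2$. Because $\mu>\mu_*$, we have $\|A\Pi x^\dagger\|\le\rho s^{\mu+1}\le\delta/2$ for small $\delta$. Thus $\|Ax^\dagger-f_\delta\|\le\delta$. The problem $(A,x^0,f_\delta)$ has the same iterates and belongs to $\mathcal P_{\mu_*}$.

*A second operator.* Put $b=A^*\xi\in Y$ and consider the unit vector
$$v=\frac1{\sqrt S}\sum_i\operatorname{sign}(\ell_i)\Big(\frac{|\ell_i|}{\tau_i}\Big)^{1/2}v_i.$$
By (4.2) we have $(v,b)=\delta/(2VS)$ and $(v,B^jb)=0$ for $1\le j<d$. With $\eta=\Lambda^2V^2$ define
$$B'=\big(B^{-1}+\eta\,(\cdot\,,v)v\big)^{-1}\ \text{ on }Y,\qquad B'=B\ \text{ on }Y^\perp.$$
All inverses in this proof are taken on $Y$. Since $0\le B'\le B$, the self-adjoint operator $A'=B'^{1/2}$ belongs to $\mathcal H^r$. Further, $B'^{-1}B^jb=B^{j-1}b$ for $1\le j<d$. By induction, $B'^jb=B^jb$ for $j<d$.

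Let $\Delta=\eta(v,b)v$ and $f_\delta'=A'x^0+A'^{-1}b$. The inequality $\eta(y,v)^2\le(y,B'^{-1}y)$ with $y=B'v$ gives $\eta(v,B'v)\le1$. Consequently,
$$\begin{aligned}\|f_\delta'-A'(x^0+\Delta)\|^2&=(b,B'^{-1}b)-2(b,\Delta)+(\Delta,B'\Delta)\\&=\|\xi\|^2-\eta(v,b)^2+\eta^2(v,b)^2(v,B'v)\le\delta^2.\end{aligned}$$
From $\tau_1\ge\frac38$ we get $\|A'^{-1}\|\le3\Lambda V$. Since $\|\Delta\|=\Lambda^2V\delta/(2S)$ and $1\le S\le13$, the choice of $V$ and $\Lambda$ yields
$$\|A'^{-\mu_*}\Delta\|\le\frac\rho2,\qquad\|\Delta\|\ge\frac{160}{78}\,C_*\rho\varepsilon^{\frac{\mu_*}{\mu_*+1}}>2C_*\rho\varepsilon^{\frac{\mu_*}{\mu_*+1}}.\tag{4.3}$$
Also $x^0\in M_{\mu_*,\rho/2}(A')$, because $A'=|A|$ on $Y^\perp$. Hence $(A',x^0+\Delta,f_\delta')\in\mathcal P_{\mu_*}$.

*Comparison.* We have $A'f_\delta'=Bx^0+b=A^*f_\delta$, so the iterates of the two problems differ by $g_k(B)b-g_k(B')b$. For $k\le V/e^2$ we apply Lemma 1 on $Y$. As $\|b\|\le s\delta$, the difference has norm at most $\kappa_0Ve^{-2d}\delta\le e^{-L}\delta$. If the depth were at most $V/e^2$, the output would be within $C_*\rho\varepsilon^{\mu_*/(\mu_*+1)}$ of both $x^0$ and $x^0+\Delta$. This contradicts (4.3). $\square$

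### 4.2 A stopping rule that attains the lower bound

Let $\mathcal Q_k$ be the union of $\mathcal Z$ and of all classes $\mathcal P_{\mu'}$ with $0<\mu'\le\mu_0$ and $k_{\mu'}\le k$. The following rule stops as soon as the observed iterates could have come from a problem in $\mathcal Q_k$. It follows the idea of the interpolatory algorithms in [18]. Its purpose is to show that Theorem 1 is sharp, and we make no claim about the arithmetic cost of its test.

> **Algorithm 1** (stopping by consistency)
>
> Given $\delta,\rho,L$ and a control parameter $N\in\mathbb N$. For $k=1,2,\dots$:
>
> 1. Obtain answers $y_j$ for the undiscretized iterates with $j\le c_1\max\{N,k\}$.
> 2. If some problem in $\mathcal Q_k$ has iterates within $e^{-L}\delta$ of all these $y_j$, set $K=k$ and return $y_K$.

**Theorem 3.** *Assume (i)–(iii) and $(2a+6)\ln\frac1\varepsilon\le L\le\infty$. Then Algorithm 1 has depth $c_1N$ on $\mathcal Z$. On $\mathcal P_\mu$, for every $0<\mu\le\mu_0$, its depth is at most $c_1\max\{N,\lceil k_\mu\rceil\}$ and*
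$$\|x^\dagger-y_K\|\le C\,E_\mu(W(N,L)).$$
*The constant $C$ depends only on $r$ and on the semiiterative method.*

It follows from (3.2) that $W(c_1N,L)\le c_1^{r+1}W(N,L)$. Theorems 1 and 3 therefore agree up to constants.

**Proof.** The true problem passes the test as soon as it belongs to $\mathcal Q_k$. Hence $K=1$ on $\mathcal Z$ and $K\le\lceil k_\mu\rceil$ on $\mathcal P_\mu$, which proves the statements on the depth. If $K=\lceil k_\mu\rceil$, the error bound follows from (2.3).

Let $K<k_\mu$, and let $(A',x',f_\delta')\in\mathcal Q_K$ be a problem that passes the test. Write $B=A^*A$, $b=A^*f_\delta$, and define $B',b'$ in the same way. Set
$$V=\min\big\{k_\mu,\ \max\{K,W(N,L)\}\big\},\qquad N'=\min\big\{\lceil k_\mu\rceil,\ \max\{N,K\}\big\}.$$
Then $K\le V\le k_\mu\le1/\varepsilon$. Since $W(\cdot,L)$ is nondecreasing and $W(n,L)\ge n$, we also have $V\le W(N',L)$. Let $q=1-\lambda h$ be the polynomial of Lemma 3 for $A,A',V$ and $N'$, and put $n=c_1N'\le C/\varepsilon$.

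The first $n$ iterates of the two problems differ by at most $2e^{-L}\delta$. On $[0,1]$ we have $|q|\le e^{L/2}$ and, by (2.1), $|h|\le2n^2e^{L/2}$. Lemma 2 and $e^{-L/2}\le\varepsilon^{a+3}$ now give
$$\|q(B)b-q(B')b'\|\le\frac{C\delta}V,\qquad\|h(B)b-h(B')b'\|\le C\delta.\tag{4.4}$$
For $L=\infty$ both differences vanish.

Either $x'=0$, or $x'\in M_{\mu',\rho}(A')$ with $\mu'\le\mu_0$ and $\rho V^{-\mu'-1}\le\delta$. In both cases (3.4) implies
$$\|q(B')x'\|\le CV\delta,\qquad\|q(B')b'\|\le\|q(B')B'x'\|+\|q(B')A'^*\|\,\delta\le\frac{C\delta}V.$$
Together with (4.4) and $\|q(B)A^*\|\le C/V$, this shows that $\|Bq(B)x^\dagger\|\le C\delta/V$. Write $x^\dagger=|A|^\mu v$ with $\|v\|\le\rho$. The interpolation inequality yields
$$\|q(B)x^\dagger\|\le\|Bq(B)x^\dagger\|^{\frac\mu{\mu+2}}\|q(B)v\|^{\frac2{\mu+2}}\le C\rho\Big(\frac\varepsilon V\Big)^{\frac\mu{\mu+2}}.$$
Next we use the identity
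$$x^\dagger=q(B)x^\dagger+h(B)b+h(B)A^*(Ax^\dagger-f_\delta)$$
and subtract the same identity for $x'$. By (3.4) and (4.4),
$$\|x^\dagger-x'\|\le C\rho\Big(\frac\varepsilon V\Big)^{\frac\mu{\mu+2}}+CV\delta.$$
Finally, (2.3) for the problem in $\mathcal Q_K$ gives $\|x'-y_K\|\le CK\delta\le CV\delta$. The theorem follows because $V\delta\le\rho\varepsilon^{\mu/(\mu+1)}$ and $V\ge\min\{k_\mu,W(N,L)\}$. $\square$

For the number of iterations we obtain the following consequences.

**Corollary 1.** *Assume (i)–(iii), let $0<\mu_*\le\mu\le\mu_0$, and put $m_*=k_{\mu_*}^{1/(r+1)}$. Consider the rules of precision $L$ that are order optimal on all classes $\mathcal P_{\mu'}$ with $\mu_*\le\mu'\le\mu_0$. The smallest possible order of their depth on $\mathcal P_\mu$ is*

- *(a) $k_{\mu_*}$, if $L\ge(2a+6)\ln\frac1\varepsilon$ and $L=O(m_*)$;*
- *(b) $\max\{k_\mu,m_*\}$, if $m_*\ln k_{\mu_*}\le L\le\infty$.*

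*The lower bound in (a) holds already on $\mathcal Z$. It needs only (i), $L=O(m_*)$ and order optimality on $\mathcal P_{\mu_*}$.*

**Proof.** Let $N$ be the depth on $\mathcal Z$, which we may assume finite, and let $W=W(N,L)$. Theorem 1 and order optimality on $\mathcal P_{\mu_*}$ force $W\ge ck_{\mu_*}$. Since $W\le N^{r+1}$, we get $N\ge cm_*$. If $L=O(m_*)$, then (3.2) gives $\ln(W/N)\le C$, and so $N\ge ck_{\mu_*}$. By Lemma 4 the depth on $\mathcal P_\mu$ is also at least $ck_\mu$.

For the upper bounds apply Theorem 3 with $N=\lceil k_{\mu_*}\rceil$ in case (a) and $N=\lceil m_*\rceil$ in case (b). In case (b), for small $\delta$ we have $L\ge(2a+6)\ln\frac1\varepsilon$ and $L\ge rN\ln N$, so that $W(N,L)=N^{r+1}$. In both cases $W(N,L)\ge k_{\mu_*}$, which gives order optimality. $\square$

**Corollary 2.** *Assume (i)–(iii) and $L=\infty$. A family of rules that is order optimal and has depth $O(k_\mu)$ on $\mathcal P_\mu$ for every $0<\mu\le\mu_0$ exists if and only if $\mu_0\le r$. For $L=O(\ln\frac1\varepsilon)$ no such family exists.*

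**Proof.** If $\mu_0\le r$, use Theorem 3 with $N=\lceil\varepsilon^{-1/(r+1)}\rceil$. Then $W(N,\infty)\ge1/\varepsilon$ and $N\le\lceil k_\mu\rceil$ for all $\mu\le\mu_0$. If $\mu_0>r$, choose $\mu_*>0$ with $(r+1)(\mu_*+1)<\mu_0+1$ and apply Corollary 1(b) with $\mu=\mu_0$. The last statement follows from the lower bound in Corollary 1(a) with any $\mu_*<\mu_0$. $\square$

The bound on the depth carries over to the number of inner products.

**Corollary 3.** *Let $L=O(\ln\frac1\varepsilon)$. Suppose that a family of rules is order optimal on $\mathcal P_{\mu_*}$ and requests only pairs $(\Gamma_n,k)$ with $k\le CK_n$. Then for small $\delta$ it reaches, on some problem with $x^\dagger=0$, a level $n$ with*
$$\#\Gamma_n\ge c\,\varepsilon^{-\frac{\mu_*+2}{r(\mu_*+1)}}\Big(\ln\frac1\varepsilon\Big)^{1+\frac1r}.$$

**Proof.** By the lower bound in Corollary 1(a), some request has $k\ge ck_{\mu_*}$. Then (3.1) gives $4^{rn}\ge c\,n\,k_{\mu_*}/\varepsilon$, and in particular $n\ge c\ln\frac1\varepsilon$. Insert both estimates into $\#\Gamma_n=(n+1)4^n$. $\square$

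**Remark.** This is the order of the cost bound in [4, Theorem 2], but with the lowest admissible smoothness $\mu_*$ in place of the true one. As $\mu_*\to0$, the exponent tends to $2/r$, the value given in [4] for the nonadaptive square domain. Under the coupling (3.1), the rules of Corollary 3 therefore gain nothing in order from a smooth solution in the worst case.

## 5 Examples for the balancing principle with fixed look-ahead

We finally examine Algorithm 2 of [4]. It has fixed parameters $\gamma>0$ and $K_{sec}\in\mathbb N$, and it may start on any level with $K_n\ge1$. On level $n$ it computes $x_{n,k}^\delta=x_{\Gamma_n,k}^\delta$ for $k\le K_n+K_{sec}$ and forms the set
$$D_n^+=\big\{k\le K_n:\ \|x_{n,k}^\delta-x_{n,j}^\delta\|\le8(1+\gamma)\kappa_0j\delta\ \text{ for all }k<j\le K_n+K_{sec}\big\}.$$
If $D_n^+$ is empty, it passes to level $n+1$. Otherwise it returns $x_{n,K}^\delta$ with $K=\min D_n^+$. The proof of [4, Theorem 3] compares this iterate with one whose index is of order $k_\mu$. The algorithm can, however, stop long before such an index is computed.

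The second test equation of [4] is posed in $L^2(0,1)$ with $e_j(t)=\sqrt2\sin\pi jt$ and $r=2$. It is given by
$$Ae_j=-(\pi j)^{-2}e_j,\qquad x^\dagger(t)=2t-\operatorname{sign}(2t-1)-1.\tag{5.1}$$
Integration by parts shows that $|(x^\dagger,e_j)|=2\sqrt2/(\pi j)$ for even $j$, while the odd coefficients vanish. Hence for every $\mu<\frac14$ there is a $\rho$ with $x^\dagger\in M_{\mu,\rho}(A)$. Order optimality would give convergence exponents arbitrarily close to $\frac15$.

**Theorem 4.** *Let Algorithm 2 of [4] start on the lowest level with $K_n\ge1$. Let $\rho,\gamma,K_{sec}$ be fixed and let $\delta$ be sufficiently small.*

- *(a) For every semiiterative method satisfying (i) and every $\mu>0$, its error on $\mathcal P_\mu$ is at least $c\rho\varepsilon^{\mu/(\mu+2)}$.*
- *(b) For the equation (5.1) and the $\nu$-method with $\nu=\frac32$ used in [4], its error is at least $c\,\delta^{1/9}$ for all data with $\|Ax^\dagger-f_\delta\|\le\delta$.*

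**Proof.** By (3.1) we have $t_{n+1}\le4^rt_n$ and $t_n\to\infty$, and $t_1\le1$ for small $\delta$. Thus for $R\ge1$ the first level with $t_n>R$ satisfies
$$R-1<K_n<4^rR.\tag{5.2}$$

(a) By (5.2) with $R=1$, all indices on the starting level are at most $N=4^r+K_{sec}$. Take $A=D_\sigma$ with $\sigma=(\varepsilon/N)^{1/(\mu+2)}$, $x^\dagger=\rho\sigma^\mu e_1$ and exact data. For $j\le N$, (2.2) gives
$$\|x_{n,j}^\delta\|\le2\kappa_0j^2\rho\sigma^{\mu+2}\le2\kappa_0j\delta.$$
Hence $1\in D_n^+$ on the starting level. The algorithm returns $x_{n,1}^\delta$, whose error is at least $(1-2\kappa_0\sigma^2)\rho\sigma^\mu\ge\frac12\rho\sigma^\mu$.

(b) Since $A$ is diagonal, $A_{\Gamma_n}=AP_{2^n}$. With $B_n=A^2P_{2^n}$ we obtain from (2.2)
$$\|x_{n,k}^\delta-x^\dagger+r_k(B_n)x^\dagger\|\le2k\delta.\tag{5.3}$$
Let $\tilde r_k$ be the residual polynomials of the $\nu$-method with $\nu=2$. After normalization, the relation [17, (4.5.4)] between Jacobi polynomials with adjacent parameters reads
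$$r_k(\lambda)-r_{k+1}(\lambda)=\tfrac47(k+2)\,\lambda\,\tilde r_k(\lambda).$$
By (i) and (ii) for $\nu=2$ we have $|\tilde r_k(\lambda)|\le\min\{1,C(k^2\lambda)^{-2}\}$. Therefore, uniformly in $n$,
$$\|(r_k-r_{k+1})(B_n)x^\dagger\|^2\le\frac C{k^2}\sum_{j\ge1}\frac1{j^2}\min\Big\{\frac{k^4}{j^8},\frac{j^8}{k^4}\Big\}\le Ck^{-5/2}.$$
For $k=K_n<j\le K_n+K_{sec}$, this and (5.3) yield
$$\|x_{n,k}^\delta-x_{n,j}^\delta\|\le CK_{sec}\,k^{-5/4}+4j\delta.$$
The right-hand side is at most $8j\delta$ once $K_n\ge C'\delta^{-4/9}$ with a suitable constant $C'$, and then $K_n\in D_n^+$. By (5.2) with $R=C'\delta^{-4/9}+1$, the algorithm stops with $K\le C\delta^{-4/9}$.

On the other hand, $r_K\ge\frac12$ on $[0,(2K)^{-2}]$ by (2.2). This interval contains the eigenvalues of $B_n$ with index $j\ge\sqrt K$. Using (5.3) once more, we conclude that
$$\|x^\dagger-x_{n,K}^\delta\|\ge\frac12\Big(\sum_{j\ge\sqrt K}(x^\dagger,e_j)^2\Big)^{1/2}-2K\delta\ge cK^{-1/4}-2K\delta\ge c\,\delta^{1/9}.\qquad\square$$

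These examples do not concern the results of [4] on the discrepancy principle. For the balancing principle, Corollary 1 shows that a different test on the iterates cannot remove the difficulty cheaply. With the values $r=2$ and $\mu_0=3$ of the experiments in [4], Corollary 2 applies even to exact iterates: no rule based on the iterates alone is order optimal with depth $O(k_\mu)$ on the whole range $0<\mu\le\mu_0$.
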